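\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}

\title{A non-exchangeable sequence whose two-colorings are all i.i.d.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Tripathi's theorem that, for each finite $n\geq 2$, some three-valued sequence of length $n$ is two-color exchangeable without being exchangeable. A single example, obtained by changing one term of an i.i.d.\ sequence, works for all these lengths. It also works for infinite sequences, the case of Bladt and Shaiderman's question that Tripathi left open.
\end{abstract}

\section{Introduction}

A sequence of random variables, finite or infinite, is \emph{exchangeable} when no permutation of finitely many of its terms changes its law. Kallenberg~\cite{K} stated that these are exactly the sequences whose empirical measures form a reverse martingale, and Bladt and Shaiderman~\cite{BS} supplied a complete proof. Their treatment of the binary case led them to the following notion~\cite[Definition 2.4]{BS}.

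\begin{definition}[Two-color exchangeability]
Let $S$ be a Polish space. An $S$-valued random sequence $(\xi_i)$ is \emph{two-color exchangeable} if each measurable map $f:S\to\{0,1\}$ turns it into an exchangeable sequence $(f(\xi_i))$.
\end{definition}

Bladt and Shaiderman asked whether this property forces exchangeability~\cite[Question 2.6]{BS}. It does when $S$ has two points, since $f$ can then be a bijection. Tripathi~\cite{T} gave counterexamples on $S=\{-1,0,1\}$ of every finite length $n\geq2$. His proof treats $n=2$ and $n\geq3$ separately. In the second case it puts position-dependent weights on $6n$ words and checks six families of linear conditions. The infinite case is left open there, and we know of no later treatment.

This note proves Tripathi's theorem, together with the infinite case, from one example. We arrange for the colored sequences to be i.i.d., so the only thing to check is the independence of two events.

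\begin{theorem}\label{thm:main}
There are random variables $\xi_1,\xi_2,\ldots$ with values in $\{-1,0,1\}$ such that $(\xi_1,\xi_2)$ and $(\xi_2,\xi_1)$ have different laws, while $(f(\xi_i))_{i\geq1}$ is i.i.d.\ for every $f:\{-1,0,1\}\to\{0,1\}$. In particular, the infinite sequence and each of its initial segments of length $n\geq2$ are two-color exchangeable and are not exchangeable.
\end{theorem}

Section~\ref{sec:main} contains the whole proof, followed by a comparison with earlier examples. Section~\ref{sec:k} is a supplement, not needed for Theorem~\ref{thm:main}. It gives a stationary example for $k\geq 2$ colors on $k+1$ symbols.

\section{Case $2\leq n\leq\infty$}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Regard $\{-1,0,1\}$ as the integers modulo $3$. Take $D,\xi_1,\xi_3,\xi_4,\ldots$ independent, with $\xi_1,\xi_3,\xi_4,\ldots$ uniform, and set
\[
\xi_2=\xi_1+D,\qquad\text{where}\quad \PP(D=0)=\tfrac13,\quad \PP(D=1)=\tfrac23 .
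\]
The pair $(\xi_1,\xi_2)$ equals $(0,1)$ with probability $2/9$ and never equals $(1,0)$. This proves the first assertion.

Fix a symbol $a$ and let $A_i=\{\xi_i=a\}$. Each $A_i$ has probability $1/3$, since $\xi_2$ too is uniform (condition on $D$). Moreover,
\[
\PP(A_1\cap A_2)=\PP(\xi_1=a)\,\PP(D=0)=\tfrac13\cdot\tfrac13 ,
\]
so $A_1$ and $A_2$ are independent. As $(\xi_1,\xi_2),\xi_3,\xi_4,\ldots$ are independent, the sequence $(\mathbf 1_{A_i})_{i\geq1}$ is i.i.d.

A non-constant two-coloring $f$ of three symbols gives some symbol $a$ a color of its own. For that $a$, the sequence $(f(\xi_i))$ is either $(\mathbf 1_{A_i})$ or $(1-\mathbf 1_{A_i})$, and so is i.i.d. For constant $f$ there is nothing to prove.
\end{proof}

\subsection{Where the example comes from}

The cyclic form of the first two terms is not new. Tripathi's example for $n=2$~\cite[Section 2]{T} can be written as $(\xi_1,\xi_1+D)$ with $\PP(D=1)=1/3$ and $\PP(D=-1)=2/3$. The choice $D\equiv1$ gives a standard non-exchangeable pair with equal marginals; see, for instance, Gnedin~\cite{G}.

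Neither of those pairs can begin a two-color exchangeable sequence of length four. Both have $\PP(A_1\cap A_2)=0$, so $A_1,\ldots,A_4$ would be four almost surely disjoint events of probability $1/3$. What we add is to let the first two terms agree exactly as often as independent ones would, and then to append independent terms. The next fact shows that this is the only constraint on $D$.

\begin{fact}
In the construction above, let $D$ have any law on $\{-1,0,1\}$, and let $n\geq3$. Then $(\xi_1,\ldots,\xi_n)$ is two-color exchangeable if and only if $\PP(D=0)=1/3$. It is exchangeable if and only if $D$ is uniform.
\end{fact}

\begin{proof}
The argument for the colorings used only $\PP(D=0)=1/3$. Conversely, two-color exchangeability gives $\PP(A_1\cap A_2)=\PP(A_1\cap A_3)$, that is, $\PP(D=0)/3=1/9$. Exchangeability also requires $D=\xi_2-\xi_1$ to have the same law as $-D$, and hence to be uniform. If $D$ is uniform, the sequence is i.i.d.
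\end{proof}

\section{Case of $k$ colors and stationary sequences}\label{sec:k}

Assuming stationarity and allowing any fixed number of colors does not restore the implication. We use two classical devices. One is to perturb a product measure by a sign, as in Bernstein's example of pairwise independent events. The other is to make a sequence of independent blocks stationary by a random shift.

\begin{theorem}
Let $k\geq2$ and $S=\{0,1,\ldots,k\}$. There is a stationary, non-exchangeable, $S$-valued sequence $(\xi_i)_{i\geq1}$ such that $(f(\xi_i))_{i\geq1}$ is i.i.d.\ for every function $f$ on $S$ with at most $k$ values.
\end{theorem}

\begin{proof}
For $x\in S^k$, put $\varepsilon(x)=0$ if $x$ has a repeated entry. Otherwise let $\varepsilon(x)$ be the sign of the permutation $(x_0,x_1,\ldots,x_k)$ of $S$, where $x_0$ is the symbol missing from $x$. Define
\[
p(x)=\frac{1+\varepsilon(x)}{(k+1)^k}\geq 0 .
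\]
Interchanging two distinct symbols throughout $x$ negates $\varepsilon(x)$. Therefore $p$ agrees with the uniform law on every subset of $S^k$ that is invariant under some such interchange. We apply this three times.
\begin{enumerate}
\item The set $S^k$ is invariant, so $p$ is a probability mass function.
\item If $f$ has at most $k$ values, then $f(a)=f(b)$ for some $a\neq b$, and interchanging $a$ and $b$ changes no color. Under $p$, the colors $f(x_1),\ldots,f(x_k)$ are thus independent, each distributed as the color of a uniform symbol.
\item Prescribing fewer than $k$ coordinates leaves two symbols unmentioned, and these can be interchanged. Under $p$, any fewer than $k$ coordinates are thus jointly uniform.
\end{enumerate}

Concatenate independent blocks of law $p$ into a sequence $(\eta_i)_{i\geq1}$. Let $T$ be independent of it and uniform on $\{0,\ldots,k-1\}$, and set $\xi_i=\eta_{i+T}$. The law of $\eta$ is invariant under the shift by $k$, so $\xi$ is stationary. By item 2, $(f(\eta_i))$ is i.i.d., and hence so is $(f(\xi_i))$.

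The vector $(\xi_1,\ldots,\xi_k)$ has law $p$ given $T=0$. Given any other value of $T$, it consists of proper parts of two independent blocks, so it is uniform by item 3. Consequently
\[
\PP\big((\xi_1,\ldots,\xi_k)=x\big)=\frac{1+\varepsilon(x)/k}{(k+1)^k}.
\]
When the entries of $x$ are distinct, swapping $x_1$ and $x_2$ changes this probability. Thus $\xi$ is not exchangeable.
\end{proof}

For $k=2$, reading the symbols modulo $3$, the law $p$ is that of the pair $(\xi_1,\xi_2)$ in the proof of Theorem~\ref{thm:main}.

\section{Conclusion and further direction}

The question of Bladt and Shaiderman has a negative answer at every length $2\leq n\leq\infty$, already on three symbols, and even when all two-colorings are required to be i.i.d. De Finetti's theorem describes each coloring of an infinite two-color exchangeable sequence separately, but our examples show that these descriptions do not determine the law of the sequence. We do not know a representation theorem for the whole class.

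\begin{thebibliography}{9}

\bibitem{BS}
M.~Bladt and D.~Shaiderman, On the characterization of exchangeable sequences through reverse-martingale empirical distributions, \emph{Electron. Commun. Probab.} \textbf{28} (2023), 1--11, doi:10.1214/23-ECP553. Definition and question numbers are as cited in~\cite{T}.

\bibitem{G}
A.~Gnedin, Symmetries of random partitions, arXiv:2606.22533 (2026).

\bibitem{K}
O.~Kallenberg, \emph{Probabilistic Symmetries and Invariance Principles}, Springer, New York, 2005.

\bibitem{T}
R.~Tripathi, Two-color exchangeability does not imply exchangeability, arXiv:2310.01750 (2023).

\end{thebibliography}

\end{document}
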